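# Phase Functions and Minimax Rates in Linear Errors-in-Variables Models with Large Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* When covariates are measured with symmetric noise, regression coefficients can be estimated from replicates, by moment correction, or from the shape of the covariate distribution, by phase functions. This paper determines what the second source of information is worth when the measurement errors are large. The errors of subject $j$ have a given order of magnitude $\sigma_j\ge1$ and an otherwise unknown, subject-specific symmetric law. Moment correction has variance of order $1/\sum_j\sigma_j^{-4}$. We show that the phase function of the response generates instrumental variables, and that a matrix built from them decides the local minimax rate. If it is nonsingular, the optimal variance has the smaller order $1/\sum_j\sigma_j^{-2}$, even without replicates. If it is singular, no estimator improves on the order of moment correction. In the first case, with one error-prone covariate, we find the exact minimax constant and an estimator that attains it. In simple regression the faster rate is available exactly when the phase function of the covariate differs from that of a constant, which includes some symmetric laws such as the uniform. These results assume a nonzero slope, a regression error with positive characteristic function, four moments for that error and the covariates, and only simple zeros in the characteristic function of the response. The lower bounds also assume all such moments and a smooth measurement error density. For simple regression with replicates and known moment bounds, we further give a finite-sample confidence interval whose length adapts at the optimal rate to the amount of asymmetry.

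## 1 Introduction

In a linear errors-in-variables (EIV) model, some covariates are seen only through noisy surrogates. Two quite different features of the data can remove the resulting bias. Replicate measurements reveal the size of the noise, and the shape of the covariate distribution distinguishes signal from symmetric noise. Nghiem and Potgieter (2023) combine the two under unknown heteroscedastic errors, by joining moment correction and a phase function criterion in a generalized method of moments. They find gains in simulations, and they end by asking for a measure of covariate skewness that shows when the combination is useful. We answer this question for large measurement errors, where the answer concerns the rate of convergence as well as the constant.

The use of shape goes back to Geary (1942) and Reiersøl (1950). Estimators based on higher moments were developed by Pal (1980), Lewbel (1997) and Erickson and Whited (2002), among others. In particular, the squared centered response is a known instrument when the regression error is symmetric and the covariate has a nonzero third central moment. Ben-Moshe (2021) uses second derivatives of the log characteristic function. Phase functions were used for deconvolution by Delaigle and Hall (2016) and for regression by Nghiem et al. (2020). For normal errors, Bickel and Ritov (1987) found efficient estimators. These works hold the noise level fixed, and do not determine how the best possible accuracy depends on it when the distributions are unknown.

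We show that there are two regimes, governed by the effective sample sizes
$$N_1=\sum_{j=1}^n\sigma_j^{-2},\qquad N_2=\sum_{j=1}^n\sigma_j^{-4}.$$
Under the conditions of Section 2.1, the local minimax rate is $N_1^{-1/2}$ if a *phase information matrix* $A$ is nonsingular. If $A$ is singular, no estimator beats the rate $N_2^{-1/2}$ of moment correction. With a common scale $\sigma$, this is the difference between needing $n\gg\sigma^2$ and $n\gg\sigma^4$ subjects. In simple regression, the exact minimax variance of the slope in the first regime is
$$\frac{\beta^2}{N_1\,I\,\operatorname{Var}(\Pi X)}.$$
Here $I$ is the Fisher information of the pooled, rescaled measurement errors, and $\Pi X$ is the projection of the covariate on cosines of the response, each shifted by the phase of the response. Thus $\operatorname{Var}(\Pi X)$ is the required measure. The classical squared-response instrument is a zero-frequency limit of these cosines. It already gives the faster rate when the third central moment is nonzero. The new results are the necessary and sufficient condition, the lower bounds in both regimes, and the attainment of the exact constant.

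Section 2 gives the model and the instruments. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Section 5 treats nearly symmetric covariates, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Moment correction and phase function instruments

### 2.1 Model formulation

For $j=1,\ldots,n$ we observe $y_j$, $Z_j$ and $m\ge1$ surrogates $W_{j1},\ldots,W_{jm}$, where
$$y_j=X_j^\top\beta+Z_j^\top\gamma+\varepsilon_j,\qquad W_{jk}=X_j+\sigma_jU_{jk}.\tag{2.1}$$
The covariates $X_j\in\mathbb R^p$ are unobserved, and $Z_j=(1,\tilde Z_j^\top)^\top$ with $\tilde Z_j\in\mathbb R^q$. *Simple regression* means $p=1$ and $q=0$. Write
$$\theta=(\beta^\top,\gamma^\top)^\top,\quad T_j=(X_j^\top,Z_j^\top)^\top,\quad O_j=(y_j,\tilde Z_j),\quad U_j=(U_{j1},\ldots,U_{jm}).$$
The characteristic function of a variable $V$ is $\phi_V$, and its phase function is $\phi_V/|\phi_V|$. We also put $\phi(s,v)=E\exp\{i(sy+v^\top\tilde Z)\}$.

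**Condition 1.** The $T_j$ have a common law $F$. The $\varepsilon_j$ have a common symmetric law $G$ with $\phi_\varepsilon\ge0$. The errors $U_{j1},\ldots,U_{jm}$ are independent draws from a law $M_j$ that is symmetric about zero and may be fixed or random. All the $T_j$, $\varepsilon_j$ and $U_j$ are mutually independent.

**Condition 2.** For a constant $K\ge1$, the quantities $|\theta|$, $E|T|^4$, $E\varepsilon^4$ and $\int|u|^2dM_j(u)$ are smaller than $K$.

The numbers $\sigma_j\ge1$ are given, but they specify only orders of magnitude. The shape and covariance of every $M_j$ are unknown. In particular, all $\sigma_j$ may be equal, and then the heteroscedasticity is entirely unknown. Our asymptotic results concern the *large-error regime*
$$N_1\to\infty,\qquad N_2/N_1\to0.\tag{2.2}$$
For a common scale this says that $\sigma\to\infty$ and $n/\sigma^2\to\infty$.

Let $H_j$ be the law of $U_j$, let $w_j=\sigma_j^{-2}/N_1$, and let $H=\sum_jw_jH_j$. A *design* is a choice of $\theta,F,G,H_1,\ldots,H_n$ satisfying Conditions 1 and 2. Its summary is $\eta=(\theta,F,G,H)$. We fix a reference point $\eta_0=(\theta_0,F_0,G_0,H_0)$, the summary of a design with all $H_j=H_0$. The neighborhood $\mathcal N_\delta$ consists of the designs whose summary is within $\delta$ of $\eta_0$, in the Euclidean and Prokhorov metrics. The next two conditions concern only $\eta_0$.

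**Condition 3.** At $\eta_0$, we have $\beta_0\neq0$ and $E(TT^\top)$ is nonsingular. For every $s$ there is a $v$ such that $\phi(s,v)\ne0$ or $\partial_s\phi(s,v)\ne0$.

A nonnegative differentiable function has no simple zero, so Condition 3 implies $\phi_\varepsilon>0$. Conversely, its last part holds if $\phi_\varepsilon>0$ and the characteristic function of $\theta_0^\top T$ has only simple zeros, or none.

**Condition 4.** The laws $F_0$ and $G_0$ have moments of all orders. The law $H_0$ has a positive, twice continuously differentiable density $f_U$ with $\int|\nabla f_U|^4/f_U^3+\int|\nabla^2f_U|^2/f_U<\infty$.

Condition 4 is used only for lower bounds. Its second part holds for normal, Student and contaminated normal errors. By convexity, it also holds when each subject draws one of finitely many such laws at random.

### 2.2 Moment correction

Let $m\ge2$ and $\hat T_{jk}=(W_{jk}^\top,Z_j^\top)^\top$. Moment correction estimates $E(TT^\top)$ from products $\hat T_{jk}\hat T_{jk'}^\top$ with $k\ne k'$, estimates $E(Ty)$ from $\hat T_{jk}y_j$, and solves the normal equations. These products have variance $O(\sigma_j^4)$. With weights $\sigma_j^{-4}/N_2$, their averages have variance $O(1/N_2)$. The estimator therefore has error $O_p(N_2^{-1/2})$, uniformly near $\eta_0$, when $N_2\to\infty$.

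The fourth power of $\sigma_j$ comes from multiplying two surrogates. Existing phase function criteria place the surrogates inside a complex exponential, where the signal is damped by the characteristic function of the noise. We will instead take the phase from the error-free variables.

### 2.3 Phase function instruments

Let $\chi(\tilde Z)=\sum_lz_l\exp(iv_l^\top\tilde Z)$ be a finite sum with complex coefficients; it is a constant when $q=0$. We call
$$h_{s,\chi}(O)=\operatorname{Re}\{\chi(\tilde Z)e^{isy}\}$$
a *wave*, and say that it is *aligned* if $E\{\chi(\tilde Z)e^{isy}\}$ is real. If $q=0$ and $\phi_y(s)\neq0$, the aligned waves of frequency $s$ are the multiples of
$$\cos\{sy-\arg\phi_y(s)\}.$$
If $\phi_y(s)=0$, both $\cos sy$ and $\sin sy$ are aligned. Let $\mathcal H$ be the closed real linear span of the aligned waves in $L^2$. Taking $s=0$ shows that $\mathcal H$ contains every square-integrable function of $Z$.

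**Lemma 1.** *Assume Condition 1.*

*(a) If $\ell$ is odd, $E|\ell(\varepsilon)|<\infty$ and $\phi_\varepsilon(s)>0$, then*
$$E\{\ell(\varepsilon)h_{s,\chi}(O)\}=-\frac{E\{\ell(\varepsilon)\sin s\varepsilon\}}{\phi_\varepsilon(s)}\operatorname{Im}E\{\chi(\tilde Z)e^{isy}\}.$$

*(b) A real square-integrable variable $r$ is orthogonal to $\mathcal H$ if and only if there is a real function $b$ such that*
$$E\{re^{i(sy+v^\top\tilde Z)}\}=ib(s)\phi(s,v)\quad\text{for all }s,v.\tag{2.3}$$

Let $R_j(\theta)=(y_j-\theta^\top\hat T_{jk})_{k\le m}$ be the residual vector. At the true $\theta$, averaging an odd function of $R_j$ over $U_j$ gives an odd function of $\varepsilon_j$. By part (a), an aligned wave is thus an instrument for every odd function of the residuals, although it depends on the response.

Let $\Pi$ be the orthogonal projection on $\mathcal H$ at $\eta_0$. The **phase information matrix** is
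$$A=E\{(\Pi T)(\Pi T)^\top\}.$$

**Proposition 1.** *Assume Conditions 1–3.*

*(a) Suppose that $\phi_y$ has no zeros, and let $\rho(\cdot\mid\theta)$ be the phase function of $\theta^\top T$. If the functions $\partial\rho(\cdot\mid\theta_0)/\partial\theta_k$ are linearly independent over $\mathbb R$, then $A$ is nonsingular. The converse holds when $q=0$.*

*(b) In simple regression, $A$ is singular if and only if $\phi_X(t)=e^{itEX}|\phi_X(t)|$ for all $t$.*

Condition 4 of Nghiem and Potgieter (2023) asks that each derivative in part (a) be nonzero. For the rate, what matters is their linear independence.

## 3 A phase function instrumental variable estimator

### 3.1 Construction

We estimate a contrast $c^\top\theta$. Let $L=\log\min(N_1,N_1/N_2)$, which tends to infinity under (2.2). Assign each subject independently to a pilot sample $\mathcal I$ with probability $1/L$. Put $\hat T_j=m^{-1}\sum_k\hat T_{jk}$ and
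$$\hat P\xi=L\sum_{j\in\mathcal I}w_j\xi_j,\qquad \hat\phi(s,v)=\frac Ln\sum_{j\in\mathcal I}e^{i(sy_j+v^\top\tilde Z_j)}.$$
The second average is unweighted, because every subject is equally informative about the phase. For a function of $(x_1,\ldots,x_m)$, write $\partial=\sum_k\partial/\partial x_k$.

*Step 1: instruments.* Let $\hat{\mathcal H}$ consist of the finite sums of waves with the following properties:

- All frequencies $s$ and $v_l$ have norm at most $L$, and the moduli of all coefficients sum to at most $L$.
- Each wave is aligned for $\hat\phi$, that is, $\sum_lz_l\hat\phi(s,v_l)$ is real.
- Each $s$ satisfies $\max_{|v|\le L}\{|\hat\phi(s,v)|+|\partial_s\hat\phi(s,v)|\}\ge1/L$.

Let $\hat h_c$ minimize $\hat Ph^2$ over $h\in\hat{\mathcal H}$ subject to $\hat P(h\hat T)=c$. With $e_l$ the coordinate vectors, define a preliminary estimator by $\tilde\theta_l=\hat P(y\hat h_{e_l})$.

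*Step 2: residual score.* Put $\tilde R_j=R_j(\tilde\theta)/\sigma_j$. Let $\Psi$ consist of the finite sums $\psi(x)=\sum_la_l\sin(t_l^\top x)$ with $|t_l|\le L$ and $\sum_l|a_l|\le L$. Let $\hat\psi$ maximize $\hat P\{2\partial\psi(\tilde R)-\psi^2(\tilde R)\}$ over $\Psi$.

*Step 3: update.* With $\hat a=\hat P\{\partial\hat\psi(\tilde R)\}$, set
$$\hat\theta_c=c^\top\tilde\theta+\frac{\sum_{j\notin\mathcal I}w_j\sigma_j\hat\psi(\tilde R_j)\hat h_c(O_j)}{(1-1/L)\hat a},\qquad \hat V=\frac{\hat P\hat\psi^2(\tilde R)\;\hat P\hat h_c^2}{\hat a^2}.\tag{3.1}$$

Any measurable choice within $1/L$ of each optimum will do. If a step is infeasible or undefined, set $\hat\theta_c=\hat V=0$. Sample splitting with an estimated score follows Bickel (1982), and the criterion in Step 2 is that of Cox (1985). Step 2 plays the role of estimated heteroscedasticity weights.

### 3.2 Asymptotic properties

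Define the local risk of an estimator $\hat t$ of $c^\top\theta$ by
$$\mathcal R_n(\hat t;\delta,B)=\sup_{\mathcal N_\delta}E\min\{N_1(\hat t-c^\top\theta)^2,B\}.$$
Let $H^\beta$ denote the law of $(\beta^\top U_k)_{k\le m}$ when $U\sim H$, and also expectation under that law. The Fisher information of $H_0^{\beta_0}$ for a common shift is
$$I_R=\sup_{\psi\in C_c^\infty(\mathbb R^m)}H_0^{\beta_0}(2\partial\psi-\psi^2)\in(0,\infty].$$

**Theorem 1.** *Assume Conditions 1–3 and (2.2), let $m\geq1$, and let $A$ be nonsingular. Put $V_+=c^\top A^{-1}c/I_R$. Along any sequence of designs with $\eta\to\eta_0$, the Lévy distance between $N(0,\hat V)$ and the law of $N_1^{1/2}(\hat\theta_c-c^\top\theta)$ given the pilot sample tends to zero in probability. Moreover $\hat V\le V_++o_p(1)$. Consequently, for every $B>0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_n(\hat\theta_c;\delta,B)\le V_+.$$

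The proof is in Section S2. The phase is learned from all $n$ responses' worth of information, up to a factor $L$, and $n$ is much larger than $N_1$. Its estimation therefore costs nothing to first order.

## 4 Minimax lower bounds

Under Condition 4, let $I=\int\partial f_U\,\partial f_U^\top/f_U$. This is the positive definite $p\times p$ information matrix of $H_0$ for a common shift.

**Theorem 2.** *Assume Conditions 1–4 and let $\delta>0$.*

*(a) Let $A$ be nonsingular, $c\ne0$ and $V_-=(\beta_0^\top I^{-1}\beta_0)\,c^\top A^{-1}c$. Under (2.2), for every $B>0$,*
$$\liminf_{n\to\infty}\inf_{\hat t}\mathcal R_n(\hat t;\delta,B)\ge(V_-^{-1}+4\pi^2/B)^{-1}.$$

*(b) Let $A$ be singular. There is a $c_0>0$ such that, for all $n$, all $\sigma_1,\ldots,\sigma_n\ge1$ and every estimator $\hat\beta$,*
$$\sup_{\mathcal N_\delta}\Pr\{|\hat\beta-\beta|\ge c_0\min(1,N_2^{-1/2})\}\ge1/4.$$

*Both parts remain true if it is known that all $H_j=H_0$, and if all designs are required to have $\phi_\varepsilon>0$.*

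The proof, in Sections S3 and S4, moves rare Poisson jumps between the covariate and the regression error. This leaves the law of $O$ exactly unchanged. It also cancels the part of the change in $E(X\mid O)$ that is orthogonal to $\mathcal H$.

The transfer of a *normal* component is the source of nonidentifiability in Reiersøl (1950). Jump intensities also appear as nuisance parameters in the work of Xiao et al. (2026) on independent component analysis. The principle that the first unmatched moment sets the rate under heavy noise is familiar from multi-reference alignment (Bandeira et al., 2020).

If $p=1$, then $I_R=I/\beta_0^2$, so $V_-=V_+$. Thus $\hat\theta_c$ is locally asymptotically minimax, including the constant, for one error-prone covariate and any number of error-free ones. The same holds for every $p$ if $H_0=N(0,\Sigma)^{\otimes m}$, since then $I=m\Sigma^{-1}$ and $I_R=m/(\beta_0^\top\Sigma\beta_0)$. Combining the theorems with Proposition 1 and Section 2.2 gives the following result.

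**Corollary 1.** *Consider the slope in simple regression, under Conditions 1–4 and (2.2).*

*(a) If $\phi_X(t)\ne e^{itEX}|\phi_X(t)|$ for some $t$, then for every $m\ge1$,*
$$\lim_{B\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\inf_{\hat\beta}\mathcal R_n(\hat\beta;\delta,B)=\frac{\beta_0^2}{I\operatorname{Var}(\Pi X)}<\infty.$$
*The same holds with $\liminf$, and (3.1) attains this value.*

*(b) Otherwise no estimator converges faster than $\min(1,N_2^{-1/2})$ uniformly on any $\mathcal N_\delta$. Moment correction attains this rate for small $\delta$ if $m\ge2$ and $N_2\to\infty$.*

Half-normal and exponential covariates fall under (a). Normal, Laplace and logistic covariates fall under (b). Uniform and symmetric two-point covariates fall under (a), because their centered characteristic functions change sign. For these symmetric laws, $\sin\{s(y-Ey)\}$ is an informative instrument at every zero $s$ of $\phi_y$. Asymmetry is therefore not necessary for the phase function to help.

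## 5 Inference near symmetry

In practice one does not know which case applies, and the covariate may lie close to the boundary. For simple regression, consider the measure of asymmetry
$$a(\eta)=|\operatorname{Cov}\{X_1,\cos(y_1-y_2)\}|.$$
It vanishes for symmetric $X$. Since $E\{\cos(y_1-y_2)\mid y_1\}$ is an aligned wave bounded by one, $a(\eta_0)^2\le\operatorname{Var}(\Pi X)$. Let $\mathcal P(a)$ be the set of designs with $\operatorname{Var}X\ge1/K$ and $a(\eta)\ge a$. Put
$$r_n(a)=\min\{1,(N_2+a^2N_1)^{-1/2}\}.$$

**Theorem 3.** *Consider simple regression with $m\ge2$, under Conditions 1 and 2 with $K$ known. The following hold for all $n$ and all $\sigma_1,\ldots,\sigma_n\ge1$.*

*(a) For each $\alpha\in(0,1)$ there is an interval with the following property. Under every design in $\mathcal P(0)$, with probability at least $1-\alpha$, it contains $\beta$ and has length at most $C\alpha^{-1/2}r_n\{a(\eta)\}$. The constant $C$ depends only on $K$.*

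*(b) If $K$ exceeds an absolute constant, there are $a_0,c_0>0$, depending only on $m$, such that for $0\le a\le a_0$,*
$$\inf_{\hat\beta}\sup_{\mathcal P(a)}\Pr\{|\hat\beta-\beta|\ge c_0r_n(a)\}\ge1/4.$$

The interval is given explicitly in Section S5. The two sources of information add, up to constants, and validity at symmetric laws costs nothing in rate. With a common scale, asymmetry starts to dominate when it exceeds order $1/\sigma$.

## 6 Conclusion

Under Conditions 1–4 and large measurement errors, the phase information matrix decides whether moment correction can be improved in rate. With one error-prone covariate it also gives the exact minimax variance. The improvement comes from using the phase function of the response to build instruments.

Several questions remain. We have not found the exact constant when $A$ is singular, or in general for $p>1$ with non-normal errors. Multiple zeros of $\phi_y$ are excluded in simple regression, and the orders of magnitude $\sigma_j$ are treated as given. Finally, the tuning in Section 3 was chosen for the proof, and its finite-sample performance has not been studied.

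---

# Supplementary Materials

## S1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** By independence and symmetry,
$$E\{\ell(\varepsilon)\chi e^{isy}\}=iE\{\ell(\varepsilon)\sin s\varepsilon\}\,E(\chi e^{is\theta^\top T}).$$
The last factor equals $E(\chi e^{isy})/\phi_\varepsilon(s)$. Taking real parts gives (a).

For (b), fix $s$. Orthogonality to the aligned waves of frequency $s$ says that the real-linear functional $\chi\mapsto\operatorname{Re}E(r\chi e^{isy})$ vanishes on the kernel of $\chi\mapsto\operatorname{Im}E(\chi e^{isy})$. Equivalently, the first is a real multiple of the second:
$$\operatorname{Re}E(r\chi e^{isy})=\operatorname{Re}\{ib(s)E(\chi e^{isy})\}\quad\text{for all }\chi.$$
Applying this to $\chi$ and $i\chi$ shows that it is equivalent to (2.3). ∎

**Proof of Proposition 1.** We have $Au=0$ if and only if $r=u^\top T$ satisfies (2.3).

In the setting of (a), the derivative of $\rho(s\mid\theta)$ at $\theta_0$ in direction $u$ is
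$$is\,\rho(s\mid\theta_0)\operatorname{Re}\{E(u^\top Te^{isy})/\phi_y(s)\}.$$
It vanishes for all $s$ exactly when (2.3) holds at $v=0$. This proves (a).

For (b), $A$ is singular exactly when $X-EX$ is orthogonal to $\mathcal H$. Let $f=\phi_{X-EX}$. Since $\phi_\varepsilon>0$ and $\beta_0\ne0$, (2.3) says that $f'(t)$ is a real multiple of $f(t)$ for every $t$. If so, $f$ has no simple zero, and hence no zero by Condition 3. Then $f'/f$ is real and $f(0)=1$, so $f>0$. Conversely, if $f\ge0$, then $f'$ is real and vanishes wherever $f$ does. ∎

## S2 Proof of Theorem 1

The proof first shows that the estimated instruments are almost valid and almost optimal. It then computes the mean and variance of (3.1) given the pilot sample.

Fix a sequence of designs with $\eta\to\eta_0$. Constants $C$ may change from line to line. Call a quantity *negligible* if it is $O_p(L^Ce^{-L/C})$ for some $C$. Expectations involving $\hat h_c$, $\hat\psi$ or $\tilde\theta$ treat them as fixed. By the Cauchy–Schwarz inequality,
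$$N_1/n\le N_2/N_1,\qquad \sum_jw_j/\sigma_j\le(N_2/N_1)^{1/2}.$$
These quantities are negligible, as is $\sum_jw_j^2\sigma_j^2=1/N_1$.

### S2.1 Validity of the instruments

Let $\xi_j(t)$ be independent processes on a ball of radius $CL$ in a fixed dimension. Suppose $\Xi_j$ bounds both $|\xi_j(0)|$ and the Lipschitz constant of $\xi_j$. Symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3) give
$$E\sup_t\Big|\sum_j\{\xi_j(t)-E\xi_j(t)\}\Big|\le CL\Big(\sum_jE\Xi_j^2\Big)^{1/2}.\tag{S.1}$$
We apply this with $t$ a frequency and the pilot indicators included in $\xi_j$. By Condition 2,
$$\sup_{|s|,|v|\le L}\big(|\hat\phi-\phi|+|\partial_s\hat\phi-\partial_s\phi|\big)=O_p(L^Cn^{-1/2}).\tag{S.2}$$
Uniformly over sums of waves whose frequencies and coefficient sums are bounded by $L$, we likewise have
$$|\hat Ph^2-Eh^2|+|\hat P(h\hat T)-E(hT)|+|\hat P(hy)-E(hy)|=O_p(L^CN_1^{-1/2}).\tag{S.3}$$

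Since $\phi_\varepsilon\ge0$ and $|\phi_\varepsilon''|\le E\varepsilon^2$, Taylor's formula gives $(\phi_\varepsilon')^2\le2E(\varepsilon^2)\phi_\varepsilon$. Hence $|\phi|+|\partial_s\phi|\le C\phi_\varepsilon^{1/2}$. By (S.2), with probability tending to one, every $s$ used in $\hat{\mathcal H}$ has $\phi_\varepsilon(s)\ge1/(CL^2)$. Lemma 1(a), alignment for $\hat\phi$, and (S.2) now give
$$|E\{\ell(\varepsilon)h(O)\}|\le E|\ell(\varepsilon)|\cdot O_p(L^Cn^{-1/2}),\tag{S.4}$$
uniformly over $h\in\hat{\mathcal H}$ and odd $\ell$.

### S2.2 Optimality of the instruments

Approximate $\Pi T$ in $L^2$ by a fixed vector $h^*$ of finite sums of waves aligned at $\eta_0$. Write $\phi_0$ and $E_0$ for quantities at $\eta_0$. Both $\hat\phi\to\phi_0$ and $\partial_s\hat\phi\to\partial_s\phi_0$ hold locally uniformly in probability. For each wave $h_{s,\chi}$ in $h^*$ there are two cases.

If $\phi_0(s,v_0)\ne0$ for some $v_0$, subtract from $\chi$ the term
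$$i\operatorname{Im}\Big\{\sum_lz_l\hat\phi(s,v_l)\Big\}\frac{e^{iv_0^\top\tilde Z}}{\hat\phi(s,v_0)}.$$
Its coefficient is $o_p(1)$, and the new wave is aligned for $\hat\phi$.

If $\phi_0(s,\cdot)\equiv0$, every $\chi$ is aligned. By Condition 3, an arbitrarily small change of $\chi$, made when choosing $h^*$, ensures that $\operatorname{Im}\partial_sE_0(\chi e^{isy})\ne0$. Then $\operatorname{Im}E_0(\chi e^{is'y})$ changes sign at $s'=s$. With probability tending to one, its empirical version has a zero $\hat s=s+o_p(1)$. Replace $s$ by $\hat s$.

In both cases the threshold $1/L$ is eventually met. We obtain a vector $\hat h^*$ whose bounded linear combinations lie in $\hat{\mathcal H}$ with probability tending to one. By (S.3), weak convergence and Condition 2,
$$\hat P(\hat T\hat h^{*\top})\to E_0(Th^{*\top}),\qquad \hat P(\hat h^*\hat h^{*\top})\to E_0(h^*h^{*\top})$$
in probability. Both limits can be made arbitrarily close to $A$. The function $\hat h^{*\top}\{\hat P(\hat T\hat h^{*\top})\}^{-1}c$ is then feasible in Step 1, and so
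$$\hat P\hat h_c^2\le c^\top A^{-1}c+o_p(1).\tag{S.5}$$
By (S.3), $E(\hat h_cT)-c=O_p(L^CN_1^{-1/2})$. Use this with $c=e_l$, together with (S.3) and (S.4) for $\ell(x)=x$. It follows that
$$\Delta:=\tilde\theta-\theta=O_p(L^CN_1^{-1/2}).\tag{S.6}$$

### S2.3 The residual score

The $k$th coordinate of $\tilde R_j$ is $(\varepsilon_j-\Delta^\top T_j)/\sigma_j-\tilde\beta^\top U_{jk}$. It differs from $-\beta^\top U_{jk}$ by at most $(|\varepsilon_j|+|\Delta||T_j|)/\sigma_j+|\Delta||U_{jk}|$. The $\hat P$-average of this bound is negligible, as is the $w$-weighted sum of its expectations.

Functions in $\Psi$ and their first two derivatives are bounded by $CL^3$. Apply (S.1) to trigonometric functions of $(\beta^\top U_{jk})_k$. Uniformly over $\Psi$, the quantities
$$\hat P\,\partial\psi(\tilde R)-H^\beta\partial\psi,\qquad \hat P\psi^2(\tilde R)-H^\beta\psi^2\tag{S.7}$$
are then negligible. Applying (S.1) to the pilot indicators alone shows that
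$$\sum_{j\notin\mathcal I}w_jH_j^\beta\xi-(1-1/L)H^\beta\xi,\qquad \xi\in\{\partial\psi,\psi^2\},\tag{S.8}$$
is also uniformly negligible.

By symmetry, the supremum defining $I_R$ may be restricted to odd functions. Such a function can be extended periodically outside a large cube, and then approximated uniformly, with its gradient, by a finite sine series. Hence for every $I'<I_R$, with probability tending to one,
$$2\hat a-\hat P\hat\psi^2(\tilde R)\ge I'.$$
In particular, $\hat a$ is bounded away from zero. Since $\hat a^2\ge x(2\hat a-x)$ for all $x$, we also have $\hat P\hat\psi^2(\tilde R)/\hat a^2\le1/I'$. With (S.5), this proves $\hat V\le V_++o_p(1)$.

### S2.4 The update

Condition on the split and the pilot data. The numerator $S$ in (3.1) is then a sum of independent terms. Define
$$\ell_j(x)=E\hat\psi\{(x-\tilde\beta^\top U_{jk})_{k\le m}\}.$$
This function is odd, and $|\ell_j'|+|\ell_j''|\le CL^3$. We have
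$$ES=\sum_{j\notin\mathcal I}w_j\sigma_jE\big[\ell_j\{(\varepsilon-\Delta^\top T)/\sigma_j\}\hat h_c(O)\big].$$
If $\Delta^\top T$ is deleted, this sum is $O_p(L^Cn^{-1/2})$ by (S.4), because $\sigma_j|\ell_j(\varepsilon/\sigma_j)|\le CL^3|\varepsilon|$. By Taylor's formula, restoring $\Delta^\top T$ adds
$$-\sum_{j\notin\mathcal I}w_j\ell_j'(0)\,\Delta^\top E(T\hat h_c)+O_p\Big(L^C|\Delta|\sum_jw_j/\sigma_j\Big).$$
By (S.6)–(S.8), $\sum_{j\notin\mathcal I}w_j\ell_j'(0)-(1-1/L)\hat a$ is negligible. So is $E(T\hat h_c)-c$. Therefore
$$ES=-(1-1/L)\hat a\,c^\top\Delta+o_p(N_1^{-1/2}),$$
and
$$N_1^{1/2}(\hat\theta_c-c^\top\theta)=\frac{N_1^{1/2}(S-ES)}{(1-1/L)\hat a}+o_p(1).$$

Next, $N_1\operatorname{Var}S=\sum_{j\notin\mathcal I}w_j\operatorname{Var}\{\hat\psi(\tilde R_j)\hat h_c(O_j)\}$. Replacing $\tilde R_j$ by $(-\beta^\top U_{jk})_k$ changes this sum by a negligible amount. After that replacement the two factors are independent, and the first has mean zero. By (S.3), (S.7) and (S.8), the leading term above has variance $\hat V+o_p(1)$. Its summands are bounded by $CL^2N_1^{-1/2}\to0$, so the Lindeberg theorem gives the normal approximation.

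The truncated loss is bounded and continuous, and the sequence of designs was arbitrary. The risk bound follows by a diagonal argument. ∎

## S3 An information inequality

All three lower bounds rest on one inequality. It concerns a family indexed by $\tau$ in an interval, of the following form:

- A latent variable has a law free of $\tau$, and it determines $O$.
- Given this variable, a mark takes finitely many values, with positive probabilities that are smooth in $\tau$. Let $S$ be the score of the mark.
- The covariate $X$ is a function of the latent variable, the mark and $\tau$. It is smooth in $\tau$, with derivative $\dot X$.

Write $E_O$ for expectation given $O$. Then $E_OS=0$, and the derivative of $E_OX$ in $\tau$ is $\dot\mu=E_O(SX+\dot X)$.

**Lemma 2.** *Suppose that $S$, $X$ and $\dot X$ have eighth moments bounded uniformly in $\tau$. Let every $U_j$ have a density $f_U$ as in Condition 4. The Fisher information $\mathcal J_n(\tau)$ of the sample satisfies*
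$$\mathcal J_n(\tau)^{1/2}\le\{N_1E(\dot\mu^\top I\dot\mu)\}^{1/2}+CN_2^{1/2},\tag{S.9}$$
*where $C$ depends only on $f_U$ and the moment bound.*

**Proof.** Consider one subject with scale $\sigma$. Put $Q_0=f_U^{1/4}$ and
$$Q(x)=Q_0(x_1-X/\sigma,\ldots,x_m-X/\sigma).$$
The density of $W/\sigma$ given $O$ is $f_\tau=E_OQ^4$. Let $\bar Q=f_\tau^{1/4}$ and $D=Q^2-\bar Q^2$. Using $E_OS=0$, we obtain
$$\frac{\dot f_\tau}{f_\tau^{1/2}}=\frac{E_O(SQ^4+4Q^3\dot Q)}{\bar Q^2}=2E_O(SQ^2+2Q\dot Q)+\frac{E_O(SD^2+4DQ\dot Q)}{\bar Q^2}.\tag{S.10}$$
The square root of the subject's information is the norm of (S.10) in $L^2(dx\otimes P_O)$.

By Condition 4, the first two derivatives of $Q_0^2$ are in $L^2$. Taylor's formula for translations gives
$$\|Q^2-Q_0^2+\sigma^{-1}X^\top\partial(Q_0^2)\|_2\le C|X|^2/\sigma^2,$$
$$\|2Q\dot Q+\sigma^{-1}\dot X^\top\partial(Q_0^2)\|_2\le C|X||\dot X|/\sigma^2.$$
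The first term on the right of (S.10) is therefore $-2\sigma^{-1}\dot\mu^\top\partial(Q_0^2)$, up to an error of norm $C\sigma^{-2}$. This main part has squared norm $\sigma^{-2}E(\dot\mu^\top I\dot\mu)$.

For the second term, write $D=(Q-\bar Q)(Q+\bar Q)$ and note that $E_O(Q+\bar Q)^4\le16\bar Q^4$. By Hölder's inequality, its modulus is at most
$$4[E_O\{S^2(Q-\bar Q)^4\}]^{1/2}+8\{E_O(Q-\bar Q)^4\}^{1/4}(E_O\dot Q^4)^{1/4}.$$
Condition 4 gives $\nabla Q_0\in L^4$. Hence $\|Q-Q_0\|_4\le C|X|/\sigma$ and $\|\dot Q\|_4\le C|\dot X|/\sigma$. Since $|\bar Q-Q_0|^4\le E_O(Q-Q_0)^4$, we also have
$$\|Q-\bar Q\|_4^4\le C\sigma^{-4}(|X|^4+E_O|X|^4).$$
The second term thus has norm at most $C\sigma^{-2}$. Information adds over subjects, and Minkowski's inequality gives (S.9). ∎

We use two standard consequences of a bound $\mathcal J_n\le\mathcal J$ on $[-t,t]$. First, the van Trees inequality with the squared cosine prior (Gill and Levit, 1995) gives
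$$\sup_{|\tau|\le t}E(\hat\tau-\tau)^2\ge(\mathcal J+\pi^2/t^2)^{-1}.\tag{S.11}$$
Second, the $L^2$ distance between the root densities at $0$ and $t$ is at most $t\mathcal J^{1/2}/2$, and it bounds their total variation distance. Hence
$$t\mathcal J^{1/2}\le1/2\quad\text{implies}\quad\max_{\tau\in\{0,t\}}\Pr(|\hat\tau-\tau|\ge t/2)\ge3/8.\tag{S.12}$$

## S4 Proof of Theorem 2

For any direction $u=(u_\beta^\top,u_\gamma^\top)^\top$, we construct designs in $\mathcal N_\delta$ with coefficients $\theta_0+\tau u$. The law of $O$ is constant along the path, and $\dot\mu$ is controlled by $u^\top Au$.

### S4.1 Construction of the path

Start with $(T,\varepsilon,y)$ distributed as at $\eta_0$. Put $h=u^\top\Pi T$ and $r=u^\top T-h$. By Lemma 1(b), $r$ satisfies (2.3) with a real function $b$.

The left side of (2.3) and $\phi$ are infinitely differentiable, by Condition 4. Thus $b$ is smooth near any $s$ with $\phi(s,\cdot)\not\equiv0$. At any other $s$, Condition 3 provides a $v$ for which $\phi(\cdot,v)$ has a simple zero at $s$. The left side of (2.3) also vanishes there, so the quotient extends smoothly. We may therefore take $b$ smooth on $\mathbb R$. Conjugating (2.3) shows that it is odd.

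Let $\xi$ be a symmetric variable with all moments whose characteristic function is nonnegative and supported in some interval $[-s_0,s_0]$. A normalized self-convolution of a smooth, even, nonnegative bump is such a characteristic function. By rescaling, $E\xi^4$ can be made as small as we wish.

Choose a real, even $\Lambda\in C_c^\infty(\mathbb R)$ with $\Lambda'=-b$ on $[-s_0,s_0]$. Write $\Lambda(s)=\int e^{isx}g(x)\,dx$, where $g$ is a real, even Schwartz function. Then
$$\int xe^{isx}g(x)\,dx=ib(s),\qquad|s|\le s_0.\tag{S.13}$$
For a small $\zeta>0$, put
$$\nu=\zeta|g|,\qquad\omega=\frac{I^{-1}\beta_0}{\beta_0^\top I^{-1}\beta_0},\qquad\kappa=u_\beta^\top\omega.$$

Take a Poisson process on $\mathbb R$ with intensity $2\nu$, such that the process, $\xi$ and $(T,\varepsilon)$ are independent. Mark each point $x$ independently with probability
$$\tfrac12\big[1+\tau\{\kappa+\zeta^{-1}\operatorname{sign}g(x)\}\big].$$
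Restrict $|\tau|\le\tau_0$, where $\tau_0$ is so small that these probabilities lie in $[1/4,3/4]$ and $|\tau\kappa|\le1/2$. Let $J$ and $J'$ be the sums of the marked and unmarked points. By Poisson thinning, they are independent symmetric compound Poisson variables. The marked points have intensity $(1+\tau\kappa)\nu+\tau g$.

Define new variables, leaving $Z$ unchanged:
$$X^*=X+\omega J-\frac{\tau\omega}{1+\tau\kappa}(u^\top T+\kappa J),\qquad\varepsilon^*=\varepsilon+\xi+J',\qquad y^*=y+\xi+J+J'.$$
Since $\beta_0^\top\omega=1$, substitution gives
$$y^*=(\beta_0+\tau u_\beta)^\top X^*+(\gamma_0+\tau u_\gamma)^\top Z+\varepsilon^*.$$
The error $\varepsilon^*$ is independent of $(X^*,Z)$, is symmetric, and has a nonnegative characteristic function. Take all $H_j=H_0$. Choosing $E\xi^4$, then $\zeta$, and then $\tau_0$ small enough, we obtain designs in $\mathcal N_\delta$. None of these choices depends on $n$ or the $\sigma_j$.

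### S4.2 Information along the path

The variable $O^*=(y^*,\tilde Z)$ does not depend on the marks or on $\tau$. The score of the marks is bounded by a constant times the number of points. All the variables have moments of every order, so Lemma 2 applies.

The Mecke formula for Poisson processes gives
$$E_\tau\{Je^{is(J+J')}\}=\phi_{J+J'}(s)\int xe^{isx}\{(1+\tau\kappa)\nu(x)+\tau g(x)\}\,dx.$$
Multiply by $\phi(s,v)\phi_\xi(s)$, which vanishes for $|s|>s_0$. By (2.3), (S.13) and uniqueness of Fourier transforms,
$$E_\tau(J\mid O^*)=(1+\tau\kappa)E_0(J\mid O^*)+\tau E(r\mid O^*).$$
As $u^\top T=h+r$, it follows that
$$E_\tau(u^\top T+\kappa J\mid O^*)=E(h\mid O^*)+(1+\tau\kappa)\{E(r\mid O^*)+\kappa E_0(J\mid O^*)\}.$$
Insert both identities in the definition of $X^*$. The terms containing $r$ cancel, leaving
$$E_\tau(X^*\mid O^*)=E_0(X^*\mid O^*)-\frac{\tau\omega}{1+\tau\kappa}E(h\mid O^*).$$
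Now $Eh^2=u^\top Au$ and $\omega^\top I\omega=1/(\beta_0^\top I^{-1}\beta_0)$. Jensen's inequality and Lemma 2 yield
$$\mathcal J_n(\tau)^{1/2}\le\frac1{(1+\tau\kappa)^2}\Big(\frac{N_1\,u^\top Au}{\beta_0^\top I^{-1}\beta_0}\Big)^{1/2}+CN_2^{1/2},\qquad|\tau|\le\tau_0.\tag{S.14}$$

### S4.3 The two bounds

For (a), take $u=A^{-1}c/(c^\top A^{-1}c)$. Then $c^\top\theta=c^\top\theta_0+\tau$ along the path. Let $t=\{B/(4N_1)\}^{1/2}$. By (2.2) and (S.14), $\mathcal J_n\le\{1+o(1)\}N_1/V_-$ on $[-t,t]$. After an estimator of $\tau$ is projected on $[-t,t]$, its squared error times $N_1$ is at most its original truncated loss. Inequality (S.11) now gives (a).

For (b), take $u\neq0$ with $Au=0$. If $u_\beta=0$, then $u^\top T\in\mathcal H$, so $u^\top Au=E(u^\top T)^2>0$, a contradiction. Hence $u_\beta\ne0$. By (S.14), $\mathcal J_n\le C^2N_2$. Apply (S.12) with $t=\min\{\tau_0,1/(2CN_2^{1/2})\}$.

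Finally, replace $\varepsilon^*$ by zero with an arbitrarily small positive probability, which may depend on $n$. This makes its characteristic function strictly positive. It changes the law of the sample by an arbitrarily small amount in total variation, so both bounds persist. ∎

## S5 Proof of Theorem 3

The interval intersects the sets obtained from two linear equations for $\beta$. The lower bound uses an explicit version of the preceding path.

**Proof of (a).** Put
$$\Gamma_1=\operatorname{Cov}\{y_1,\cos(y_1-y_2)\},\qquad D_1=\operatorname{Cov}\{X_1,\cos(y_1-y_2)\},$$
and let $\Gamma_2=\operatorname{Cov}(y,X)$ and $D_2=\operatorname{Var}X$. The pair $(\varepsilon_1,y_1-y_2)$ is symmetric about the origin, so $E\{\varepsilon_1\cos(y_1-y_2)\}=0$. Hence $\Gamma_l=\beta D_l$ for $l=1,2$.

For $\xi=y$ or $\xi=X$,
$$\operatorname{Cov}\{\xi_1,\cos(y_1-y_2)\}=\operatorname{Re}\{E(\xi e^{iy})\,Ee^{-iy}\}-E\xi\,|Ee^{iy}|^2.$$
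Define $\hat\Gamma_1$ and $\hat D_1$ by replacing each expectation with an average weighted by $w_j$, and $X_j$ with $W_{j1}$. Every average is unbiased with variance $O(1/N_1)$, and the average of $e^{iy_j}$ has modulus at most one. Both estimators therefore have mean squared error $O(1/N_1)$.

For $\hat\Gamma_2$ and $\hat D_2$, estimate $Ey$, $EX$, $E(yX)$ and $EX^2$ by averages of $y_j$, $W_{j1}$, $y_jW_{j1}$ and $W_{j1}W_{j2}$, with weights $\sigma_j^{-4}/N_2$. Truncate the first two averages to $[-K^2,K^2]$ and form the covariances. Their mean squared errors are $O(1/N_2)$.

Let $C_1^2/N_l$ bound these mean squared errors, where $C_1$ depends only on $K$. Put $t_l=2C_1(\alpha N_l)^{-1/2}$. The interval is
$$\big\{\beta'\in[-K,K]:\ |\hat\Gamma_l-\beta'\hat D_l|\le(1+K)t_l\ \text{ for }l=1,2\big\}.$$
By Chebyshev's inequality, all four errors are at most the corresponding $t_l$ with probability at least $1-\alpha$. On that event the interval contains $\beta$, and each of its points satisfies $|\beta'-\beta||D_l|\le2(1+K)t_l$. Since $|D_1|=a(\eta)$ and $D_2\ge1/K$, the length bound follows.

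**Proof of (b).** Take standard normal measurement errors. Let $P_+$, $P_-$ and $P$ be independent Poisson variables with means $1$, $1$ and $\lambda\in[0,1]$. Put $y=P_+-P_-+P$. For $|\tau|\le1/2$, mark each of the signed unit jumps counted by $P_+$ and $P_-$ independently with probability $(1+\tau)/2$. Let $J$ be the sum of the marked jumps, and set
$$\beta=1+\tau,\qquad\gamma=0,\qquad X=\frac{J+P}{1+\tau},\qquad\varepsilon=P_+-P_--J.$$
By Poisson thinning, Condition 1 holds. Condition 2 holds when $K$ exceeds an absolute constant, and $\operatorname{Var}X\ge2/3$.

The phase of $y$ is $\exp(i\lambda\sin s)$. Hence
$$a(\eta)=\frac{|\Gamma_1|}{\beta}=\frac{|\phi_y(1)|^2\,\lambda(1-\cos1)}{1+\tau}\ge a_0\lambda$$
for an absolute $a_0>0$. Taking $\lambda=a/a_0$ puts the whole path in $\mathcal P(a)$.

Since $E(J\mid y)/(1+\tau)$ does not depend on $\tau$, we have $\dot\mu=-E(P\mid y)/(1+\tau)^2$. Moreover,
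$$E(P\mid P_++P,\,P_-)=\frac{\lambda}{1+\lambda}(P_++P),$$
and $y$ is a function of the conditioning variables. Thus $E\dot\mu^2\le C\lambda^2$. The moment bounds in Lemma 2 are uniform in $\lambda$ and $\tau$, so $\mathcal J_n\le C(a^2N_1+N_2)$. Apply (S.12) with $t$ a sufficiently small multiple of $r_n(a)$. ∎
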